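# Fixed Sigma-Point Rules Need Superexponentially Many Points to Preserve Convexity in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many sigma points Fourier–Hermite dynamic programming needs in order to keep its guarantees on convex problems. We consider affine dynamics and costs whose Hessians lie between $I$ and $\kappa I$, and put $\rho=(\kappa-1)/(\kappa+1)$. We prove that the smallest fixed linear rule in dimension $m$ that is exact on quadratics and returns a positive semidefinite Hessian for every such cost has $(m\kappa)^{(\rho^2/2+o(1))m}$ nodes as $m\to\infty$, uniformly in $\kappa>1$. With fewer sigma points and any prescribed covariance, there is a one-step problem with a repelling fixed point that regularization and step-length control cannot stabilize. For symmetric rules, this point is the optimum. Conversely, positive rules with $(m\kappa)^{(1/2+o(1))m}$ points and isotropic covariances give a unique fixed point and local linear convergence on every horizon.

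## I. Introduction

Derivative-free trajectory optimization is useful when the costs and dynamics of a system are available only through evaluations. A standard starting point is differential dynamic programming (DDP) [2], which propagates quadratic models of the value function backward in time. Sigma-point variants such as [3] build these models from function values.

Hassan and Särkkä [1] introduced Fourier–Hermite dynamic programming (FHDP), where the model coefficients are Gaussian integrals. Its implementation, sigma-point dynamic programming (SPDP), evaluates the integrals by cubature. Their convergence theorem concerns the exact integrals, whereas their complexity bound concerns rules with $2m^2+1$ or $O(m^3)$ points in dimension $m$. In their experiments, the choice among rules of degree at least five hardly matters. It is therefore natural to ask whether the convergence guarantee extends to such rules.

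The usual lower bounds for sigma points come from polynomial exactness. For degree five, $(1+o(1))m^2$ points are necessary and sufficient [4]. Integrating convex functions accurately takes exponentially many points [5], but an optimizer need not compute any integral accurately. The closest earlier results concern grids. Convexity and semidefiniteness of a finite-difference Hessian are known to be different conditions [6], [7], and monotone schemes need wider stencils as ellipticity degenerates [8], [9]. We know of no earlier bound on the number of freely placed nodes that a Hessian formula needs to preserve convexity.

Our contribution is to determine this number, including the constant in the exponent. For costs with condition number $\kappa$, it is
$$(m\kappa)^{(\rho^2/2+o(1))m},\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$
The lower bound covers every fixed linear rule that is exact on quadratics, even with weights of arbitrary size and sign and with access to gradients. For each fixed $\kappa>1$, it exceeds $C^m$ for every constant $C$ once $m$ is large. We turn it into convex control problems on which SPDP with a prescribed covariance fails although FHDP converges locally quadratically. We also construct sigma-point rules for which SPDP with isotropic covariances converges locally on all such problems. Their exponent matches the lower bound as $\kappa\to\infty$.

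Sec. II reviews SPDP. Sec. III introduces curvature rules and proves the main lemmas. Sec. IV gives the complexity and convergence results, and Sec. V applies them to the rules used in [1]. Sec. VI discusses their scope.

## II. Sigma-Point Dynamic Programming

In this section, we fix the problem class and write one iteration in closed form. Norms are Euclidean or spectral, $\gamma$ is the standard Gaussian measure, and $Z\sim\gamma$. We write $[g]$ for the Lipschitz constant of $\nabla g$. Every $o(1)$ refers to growing dimension and is uniform in $\kappa>1$.

### A. Problem formulation

Let $\mathcal F_\kappa$ be the set of $C^\infty$ functions with $I\preceq\nabla^2\ell\preceq\kappa I$ everywhere. Given $x_1$, we minimize
$$J(u)=\ell_T(x_T)+\sum_{k=1}^{T-1}\ell_k(x_k,u_k),\qquad x_{k+1}=f_k(x_k,u_k),$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^s$. The problem is called *$\kappa$-convex* if all $f_k$ are affine and all $\ell_k$ belong to $\mathcal F_\kappa$. Along feasible trajectories, the vectors $z_k=(x_k,u_k)$ and $z_T=x_T$ then have the form $z_k=c_k+E_ku$.

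### B. The iteration

A *sigma-point rule* consists of points $\xi_i$ and real weights $W_i$ that integrate polynomials of degree at most four exactly against $\gamma$. It is *symmetric* if it is invariant under $\xi\mapsto-\xi$. For a covariance $\Sigma=\Lambda\Lambda^\top\succ0$, SPDP uses the gradient and Hessian estimates
$$\mathsf D(g)=\Lambda^{-\top}\sum_iW_i\,g(\Lambda\xi_i)\,\xi_i,\qquad
\mathsf H(g)=\Lambda^{-\top}\sum_iW_i\,g(\Lambda\xi_i)(\xi_i\xi_i^\top-I)\Lambda^{-1}.\tag{1}$$
The Jacobian of $z\mapsto\mathsf D(g(z+\cdot))$ at zero is
$$\mathsf G(g)=\Lambda^{-\top}\sum_iW_i\,\xi_i\,\nabla g(\Lambda\xi_i)^\top .$$
For a polynomial $q$ of degree at most two, $\mathsf D(q)=\nabla q(0)$ and $\mathsf H(q)=\mathsf G(q)=\nabla^2q$.

The backward pass applies (1) to $Q_k=\ell_k+V_{k+1}\circ f_k$ around the nominal point, where $V_{k+1}$ is the quadratic model from the next stage. For affine dynamics the second term is reproduced exactly, so the pass is a Riccati recursion for the models of the costs. From a feasible trajectory, one iteration is therefore
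$$u^+=u-M(u)^{-1}F(u),\tag{2}$$
where
$$F(u)=\sum_kE_k^\top\mathsf D_k(\ell_k(z_k+\cdot)),\qquad M(u)=\sum_kE_k^\top\mathsf H_k(\ell_k(z_k+\cdot))E_k .$$
The Jacobian $F'$ is given by the formula for $M$ with $\mathsf G_k$ in place of $\mathsf H_k$. The control Hessians $Q_{uu}$ are the block pivots of $M$, so they are all positive definite exactly when $M\succ0$.

With exact integrals, $F=\nabla\bar J$ and $M=\nabla^2\bar J\succeq I$, where $\bar J(u)=\sum_k\mathbb E\,\ell_k(z_k+\Lambda_kZ)$. On a $\kappa$-convex problem, FHDP is thus Newton's method for a smooth strongly convex function. It has one fixed point and converges to it locally quadratically.

## III. Curvature Rules

In this section, we study a class of formulas that contains both $\mathsf H$ and the symmetric part of $\mathsf G$.

### A. Preservation of convexity

**Definition 1.** A *curvature rule* on a finite set of nodes $X\subset\mathbb R^m$ is a linear map $\mathsf R$ from the data $(g(x),\nabla g(x))_{x\in X}$ to symmetric matrices such that $\mathsf R(q)=\nabla^2q$ for all polynomials of degree at most two. It is *$\kappa$-safe* if $\mathsf R(\ell)\succeq0$ for all $\ell\in\mathcal F_\kappa$. We denote by $N(m,\kappa)$ the least number of nodes of a $\kappa$-safe rule.

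Put $\|\mathsf R\|=\sup\{\|\mathsf R(g)\|:[g]\le1\}$. This is finite because $\mathsf R$ annihilates affine functions.

**Lemma 1 (Norm criterion).** *A curvature rule is $\kappa$-safe if and only if $\rho\|\mathsf R\|\le1$.*

*Proof.* The members of $\mathcal F_\kappa$ are the functions $\ell=\frac{\kappa+1}4\|x\|^2+\frac{\kappa-1}2g$ with $g$ smooth and $[g]\le1$. For these, $\mathsf R(\ell)=\frac{\kappa+1}2(I+\rho\,\mathsf R(g))$. We may replace $g$ by $-g$, and by mollification smooth functions suffice in the definition of $\|\mathsf R\|$. ∎

We use the following theorem of Wells [10]; see also [11, Prop. 3.2 and Thm. 3.4]. Let $K>0$. Data $(a_x,b_x)_{x\in X}$ are the values and gradients of a function with $[g]\le K$ if and only if, for all $x,y\in X$,
$$a_y\le a_x+\tfrac12(b_x+b_y)^\top(y-x)+\tfrac K4\|y-x\|^2-\tfrac1{4K}\|b_y-b_x\|^2.\tag{3}$$
In particular, the data can be interpolated as soon as the data at every pair of nodes can.

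The next lemma shows that a rule has large norm if some direction is far from parallel to all chords between its nodes. Nodes may be discarded with small probability, however large their weights are.

**Lemma 2 (Hidden direction).** *Let $0<\theta\le1$ and $p\ge0$. Let $v$ be a random unit vector and $Y$ a random subset of $X$. Suppose that $\mathbb P(x\notin Y)\le p$ for each $x\in X$, and that*
$$|v^\top(y-x)|\le\theta\|y-x\|\tag{4}$$
*for all $x,y\in Y$. Then every curvature rule on $X$ satisfies $(\theta+4m^2p)\|\mathsf R\|\ge1$.*

*Proof.* By choosing one admissible $v$ for each value of $Y$, we may assume that $v$ is a function of $Y$. All expectations are then finite sums.

By (4), the data of $q(x)=\frac12(v^\top x)^2$ satisfy (3) on $Y$ with $K=\theta$. Let $g$ interpolate them with $[g]\le\theta$, and put $\Delta=q-g$. Then $[\Delta]\le2$, and the data of $\Delta$ vanish on $Y$. With $\Delta_{il}=\mathbb E[v_iv_l\Delta]$, we have
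$$1=\mathbb E\,v^\top\mathsf R(q)v\le\theta\|\mathsf R\|+\sum_{i,l=1}^m\mathsf R(\Delta_{il})_{il}.$$
At any two nodes $x,y$, the function $\Delta_{il}$ has the same data as $\mathbb E[v_iv_l\Delta\,\mathbf 1_{\{x,y\}\not\subset Y}]$, whose gradient is $4p$-Lipschitz. By Wells's theorem, the data of $\Delta_{il}$ on all of $X$ belong to a function with $4p$-Lipschitz gradient. (If $p=0$, they vanish.) Each term of the sum is therefore at most $4p\|\mathsf R\|$. ∎

### B. Chords of a finite set

A union bound over all chords, as in the random projection argument of [12], gives only a singly exponential lower bound. We gain a factor $\log m$ in the exponent by averaging over a range of scales. The main tool is a case of the relation between relative entropy and Gaussian estimation error [13], [14], which we derive directly.

**Lemma 3 (Long chords).** *There are positive numbers $\eta_m\to0$ such that the following holds for all large $m$. Let $X\subset\mathbb R^m$ have $N$ points, and let $1\le j<N$ be an integer. For $x\in X$, let $B_x$ consist of the $j$ nodes nearest to $x$, including $x$, with ties broken arbitrarily. Then there are sets $U_x\subset\mathbb R^m\setminus\{0\}$ with $\gamma(U_x)\ge1-e^{-\log^3m}$ such that*
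$$\frac{|z^\top(y-x)|}{\|z\|\,\|y-x\|}\le(1+\eta_m)\sqrt{\frac{2\log(N/j)}{m\log m}}+\eta_m\tag{5}$$
*whenever $z\in U_x\cap U_y$, $y\notin B_x$, and $x\notin B_y$.*

*Proof.* Put $\delta=1/\log m$, $b=\log^2m$, and $h=\log(N/j)+m/2$. Let $r_x$ be the distance from $x$ to $X\setminus B_x$, and put $a_x=\sqrt m/r_x$. Define
$$L_x(a,z)=\log\sum_{w\in X-x}\exp\Big(a\,z^\top w-\frac{a^2}2\|w\|^2\Big),\qquad\bar L_x(a)=\mathbb E\,L_x(a,Z).$$
The function $L_x$ is convex in $z$. All gradients below are taken in $z$.

*Step 1: a bound over all scales.* Let $\langle\cdot\rangle$ denote the average over $w$ with weights proportional to the summands. Then
$$\nabla L_x=a\langle w\rangle,\qquad\partial_aL_x=z^\top\langle w\rangle-a\langle\|w\|^2\rangle .$$
Gaussian integration by parts gives $\mathbb E\,Z^\top\langle w\rangle=a\,\mathbb E[\langle\|w\|^2\rangle-\|\langle w\rangle\|^2]$. Hence
$$a\bar L_x'(a)=-\mathbb E\|\nabla L_x(a,Z)\|^2 .$$
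We have $\bar L_x(0)=\log N$. Keeping only the terms from $B_x$ and using Jensen's inequality gives $\bar L_x(a_x)\ge\log j-m/2$. Therefore
$$\int_0^{a_x}\mathbb E\|\nabla L_x(a,Z)\|^2\,\frac{da}a\le h.\tag{6}$$

*Step 2: the sets $U_x$.* Let $A_x$ be the set of $z$ for which
$$\int_0^{a_x}\Big(\|\nabla L_x(a,z)\|^2+\delta\,|L_x(a,z)-\bar L_x(a)|^2\Big)\frac{da}a\le(1+\delta)^2h.\tag{7}$$
By (6) and the Gaussian Poincaré inequality, the left side has mean at most $(1+\delta)h$. Markov's inequality gives $\gamma(A_x)\ge\delta/2$.

Let $U_x$ be the set of $z$ such that $\|z\|\ge(1-\delta)\sqrt m$ and both $z$ and $-z$ are at distance less than $b$ from $A_x$. We use the inequality $\gamma\{\operatorname{dist}(\cdot,A)\ge b\}\le e^{-b^2/4}/\gamma(A)$ from [15] and the Chernoff bound for $\|Z\|^2$. For large $m$ they give
$$1-\gamma(U_x)\le4\delta^{-1}e^{-b^2/4}+e^{-m\delta^2/4}\le e^{-\log^3m}.$$

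*Step 3: comparison of two nodes.* Let $x,y,z$ be as in the statement. Put $r=\|y-x\|\ge\max(r_x,r_y)$ and $d=(y-x)/r$. Choose $z_1\in A_x$ and $z_2\in A_y$ within distance $b$ of $z$. For $t\in[b/\delta,\delta\sqrt m]$, put $a=t/r\le\min(a_x,a_y)$. Expanding the squares shows that
$$L_y(a,z_2)=L_x(a,z_2+td)-t\,z_2^\top d-t^2/2,$$
and convexity gives
$$L_x(a,z_2+td)\ge L_x(a,z_1)-(t+2b)\|\nabla L_x(a,z_1)\|.$$
Since $1/t\le\delta^3$, it follows that
$$\begin{aligned}-z^\top d\le{}&b+\tfrac12\delta\sqrt m+(1+2\delta)\|\nabla L_x(a,z_1)\|+\frac{\bar L_y(a)-\bar L_x(a)}t\\&+\delta^3|L_x(a,z_1)-\bar L_x(a)|+\delta^3|L_y(a,z_2)-\bar L_y(a)|.\end{aligned}$$
Average this against the probability measure $dt/(\omega t)$, where $\omega=\log(\delta^2\sqrt m/b)=(\frac12-o(1))\log m$. By (7) and the Cauchy–Schwarz inequality,
$$-z^\top d\le K+\zeta(x,y),\qquad K=(1+\delta)(1+4\delta)\sqrt{h/\omega}+b+\tfrac12\delta\sqrt m,\tag{8}$$
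where $\zeta(x,y)$ is the average of $(\bar L_y(a)-\bar L_x(a))/t$.

Replacing $(x,y,z)$ by $(y,x,-z)$ leaves the left side of (8) unchanged and reverses the sign of $\zeta$. Adding the two inequalities gives $-z^\top d\le K$. The sets $U_x$ and $U_y$ are symmetric, so $|z^\top d|\le K$. Dividing by $\|z\|\ge(1-\delta)\sqrt m$ and using $\sqrt h\le\sqrt{\log(N/j)}+\sqrt{m/2}$ proves (5). ∎

### C. A positive sigma-point rule

We identify a rule with the measure $\mu$ that has mass $W_i$ at $\xi_i$. We need Tchakaloff's theorem in the form of [16]. If a finite positive measure is concentrated on a Borel set in $\mathbb R^m$ and has finite moments through degree five, then at most $\binom{m+5}5$ positive point masses in that set reproduce these moments.

**Lemma 4 (Composite rule).** *Let $0<\tau\le1$ and $R_0^2=8(m+\log(256/\tau^2))$. There is a positive rule $\mu$ of degree five with at most $\binom{m+5}5\big(1+(1+2R_0/\tau)^m\big)$ points such that, for every unit vector $v$,*
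$$\Big|\int g\,\pi\,d(\mu-\gamma)\Big|\le3\tau^2[g]\quad\text{for }\pi(z)\in\{v^\top z,\ (v^\top z)^2\pm1\},\tag{9}$$
$$\Big|\int f(z)\,v^\top z\,d(\mu-\gamma)\Big|\le3\tau\operatorname{Lip}(f).\tag{10}$$

*Proof.* Using a maximal $\tau$-separated set, partition the ball of radius $R_0$ into at most $(1+2R_0/\tau)^m$ cells, each within distance $\tau$ of a center. The exterior of the ball is one more cell, with center zero. Apply Tchakaloff's theorem to $\gamma$ on each cell.

Since $\|z\|^4\le128e^{\|z\|^2/8}$ and $\mathbb E e^{\|Z\|^2/4}=2^{m/2}$, the integral of $\|z\|^4$ over the exterior is at most $128e^{-R_0^2/8}2^{m/2}\le\tau^2/2$ under either measure.

For (9), let $[g]\le1$. On each cell, subtract from $g$ its first-order Taylor polynomial at the center, which does not change the error. In the ball, the remainder is at most $\tau^2/2$ in absolute value, and $|\pi|\le1+(v^\top z)^2$ has integral at most two under each measure. The ball thus contributes at most $2\tau^2$. Outside the ball, the remainder times $\pi$ is bounded by $\|z\|^4$, which contributes at most $\tau^2$.

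For (10), let $\operatorname{Lip}(f)\le1$ and subtract the value at the center. The two contributions are at most $2\tau$ and $\tau^2$. ∎

Applied directly to $\mathsf G$, estimate (10) would require $\tau$ of order $1/\kappa$. Convexity allows $\tau$ of order $\kappa^{-1/2}$, up to a logarithm.

**Lemma 5 (Relative accuracy).** *Put $\nu=2+\log\kappa$. There is a positive rule of degree five with at most $(C\nu\sqrt{m\kappa})^m$ points, where $C$ is absolute, that has the following property for $\Lambda=I$. If $\ell\in\mathcal F_\kappa$ and $\bar H=\mathbb E\nabla^2\ell(Z)$, then both $S=\mathsf H(\ell)$ and $S=\mathsf G(\ell)$ satisfy*
$$|v^\top(S-\bar H)w|\le\tfrac15\,(v^\top\bar Hv)^{1/2}(w^\top\bar Hw)^{1/2}\quad\text{for all }v,w.\tag{11}$$

*Proof.* Put $t=1/(600\nu)$ and use Lemma 4 with $\tau^2=t/(60\kappa)$. Then $R_0/\tau=O(\nu\sqrt{m\kappa})$, which gives the number of points. With $\gamma$ in place of $\mu$, both estimates equal $\bar H\succeq I$. By (9), $\|\mathsf H(\ell)-\bar H\|\le3\tau^2\kappa<1/5$, which proves (11) for $\mathsf H$.

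For $\mathsf G$, it suffices to take $\|v\|=1$ and $w^\top\bar Hw=1$, so that $\|w\|\le1$, and to bound the left side of (11) by $1/5$. Define
$$f=\frac{\ell(\cdot+tw)-\ell}t,\qquad\phi=\frac{\ell(\cdot+tw)-2\ell+\ell(\cdot-tw)}t .$$
Then $[f]\le\kappa/t$ and $[\phi]\le2\kappa/t$. Convexity gives $0\le f-w^\top\nabla\ell\le\phi$. With $\pi=1+(v^\top z)^2\ge2|v^\top z|$, two applications of (9) yield
$$|v^\top(\mathsf G(\ell)-\bar H)w|\le\frac{3\tau^2\kappa}t+\frac12\int\phi\pi\,d(\mu+\gamma)\le\frac1{10}+\int\phi\pi\,d\gamma .$$

Let $\psi=w^\top\nabla^2\ell\,w$. Then $0\le\psi\le\kappa$, $\mathbb E\psi(Z)=1$, and
$$\phi(z)=t\int_{-1}^1(1-|r|)\,\psi(z+rtw)\,dr .$$
For $\|y\|\le t$, a change of variables and Hölder's inequality with exponents $\nu/(\nu-1)$, $2\nu$, $2\nu$ give
$$\begin{aligned}\mathbb E[\psi(Z+y)\pi(Z)]&=\mathbb E\big[\psi(Z)\,\pi(Z-y)\,e^{y^\top Z-\|y\|^2/2}\big]\\&\le\kappa^{1/\nu}\big(1+(2\sqrt\nu+1)^2\big)e^{\nu t^2}\le8e^2\nu\le60\nu .\end{aligned}$$
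Here we used that the $L^{4\nu}$ norm of a standard normal variable is at most $2\sqrt\nu$. Hence $\int\phi\pi\,d\gamma\le60\nu t=1/10$. ∎

## IV. Theoretical Results

In this section, we first determine $N(m,\kappa)$ and then derive the consequences for SPDP.

### A. Computational complexity

**Theorem 1 (Number of nodes).** *As $m\to\infty$, uniformly in $\kappa>1$,*
$$\log N(m,\kappa)=\big(\rho^2+o(1)\big)\,\frac m2\log(m\kappa).$$
*The upper bound is attained by rules that use function values only.*

*Proof of the lower bound.* Let a $\kappa$-safe rule have $N$ nodes. Put
$$\lambda=\log(m\kappa),\qquad p=(m\kappa)^{-3},\qquad\theta=\rho-5m^2p.$$
If $\theta\le\eta_m$, then $\rho=o(1)$ and there is nothing to prove, so assume $\theta>\eta_m$. Since $\theta+4m^2p<\rho$, Lemmas 1 and 2 show that no pair $(v,Y)$ satisfies the hypotheses of Lemma 2 with these parameters.

Let $v=Z/\|Z\|$. For a unit vector $d$, the variable $1-(v^\top d)^2$ has density proportional to $t^{(m-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The second factor is increasing, so for $m\ge10$,
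$$\mathbb P(|v^\top d|>\theta)\le(1-\theta^2)^{(m-1)/2}\le(5/\kappa)^{(m-1)/2}.$$
The last step uses $1-\theta^2\le4/\kappa+10m^2p$. Put
$$j=\Big\lceil\frac p2\Big(\frac\kappa5\Big)^{(m-1)/2}\Big\rceil,\qquad\text{so that}\qquad\log j\ge\frac m2\log\kappa-O(m+\lambda).\tag{12}$$
Any given $j-1$ chords all satisfy (4) with probability at least $1-p/2$.

If $N\le j$, let $Y$ consist of the nodes all of whose chords satisfy (4). This gives an excluded pair $(v,Y)$, so $N>j$. When $\lambda>\log^2m$, we have $\log\kappa=(1-o(1))\lambda$, and (12) finishes the proof.

When $\lambda\le\log^2m$, we have $e^{-\log^3m}\le p/2$ for large $m$. Apply Lemma 3, and let $Y$ consist of the nodes $x$ such that $Z\in U_x$ and all chords from $x$ to $B_x$ satisfy (4). Each node is omitted with probability at most $p$. If the right side of (5) were at most $\theta$, all chords of $Y$ would satisfy (4), which is again excluded. Thus
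$$\log\frac Nj\ge\Big(\frac{\theta-\eta_m}{1+\eta_m}\Big)^2\frac m2\log m=(\rho^2-o(1))\frac m2\log m .$$
Adding (12) proves the lower bound.

*Proof of the upper bound.* Put $\tau=1/\log m$ and $m'=\lceil m\rho^2(1+4\tau)^2\rceil$. If $m'\ge m$, then $\rho^2=1-o(1)$. In this case the rule $\mathsf H$ of Lemma 5 suffices, because it is $\kappa$-safe and $\log\nu=o(\lambda)$.

If $m'<m$, take the rule $\mu$ of Lemma 4 in dimension $m'$ with this $\tau$. The logarithm of its size is at most
$$\frac{m'}2\log m+O(m\log\log m)=(\rho^2+o(1))\frac m2\log m .$$
For $i=1,\dots,m$, let $P_i$ have the coordinate vectors $e_i,\dots,e_{i+m'-1}$ as columns, with indices modulo $m$. Then $\sum_iP_iP_i^\top=m'I$, so
$$\mathsf A(f)=\frac1{m'}\sum_{i=1}^mP_i\int f(P_iz)\,z\,d\mu(z)$$
returns the gradient of every affine $f$. If $f$ is 1-Lipschitz, each integral has norm at most $1+3\tau$, by (10) and Gaussian integration by parts. For a unit vector $v$, therefore,
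$$|v^\top\mathsf A(f)|\le\frac{1+3\tau}{m'}\sum_i\|P_i^\top v\|\le(1+3\tau)\sqrt{m/m'}<1/\rho .$$
Let $\mathsf R(g)$ be the symmetric part of the matrix with columns $\mathsf A(\partial_lg)$. This is a curvature rule, and $v^\top\mathsf R(g)v=v^\top\mathsf A(v^\top\nabla g)$. Hence $\|\mathsf R\|<1/\rho$.

Finally, replace each $\partial_lg$ by a forward difference with step $\epsilon$. For quadratic $g$, this adds a constant, which $\mathsf A$ annihilates. In general, it changes each value by at most $\epsilon[g]/2$, so the norm stays below $1/\rho$ for small $\epsilon$. The resulting rule is $\kappa$-safe by Lemma 1, uses only values, and has at most $m(m+1)$ times as many nodes as $\mu$. ∎

### B. Convergence analysis

An indefinite $Q_{uu}$ is normally handled by regularization and line search [1]. Because Theorem 1 allows gradient data, it also applies to $\mathsf G$. This yields a failure that those devices do not repair.

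**Theorem 2 (Failure with too few points).** *Fix $\kappa>1$ and the rules and covariances of SPDP. Suppose that the terminal nodes $\Lambda_T\xi_i$ carry no $\kappa$-safe curvature rule. This holds for every covariance if the terminal rule has fewer than $N(n,\kappa)$ points. Then each of the following occurs for some $\kappa$-convex problem with $T=2$ and $s=1$.*

*(a) The backward pass gives $Q_{uu}<0$ at $u=0$.*

*(b) The computed gradient $Q_u$ has at least three zeros, one of which is $u=0$. For all sufficiently small $u\ne0$ and all $\alpha>0$, the step $u^+=u-\alpha Q_u(u)$ satisfies $|u^+|>|u|$. If the terminal rule is symmetric, the problem can be chosen so that zero minimizes both $J$ and $\bar J$, and every such step increases both.*

The steps in (b) include those obtained from any positive replacement for $Q_{uu}$ and any positive step length.

*Proof.* For a unit vector $v$, a gain $\beta>0$, and $\ell\in\mathcal F_\kappa$, consider
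$$x_1=0,\qquad f_1(x,u)=x+\beta vu,\qquad\ell_1=\tfrac12(\|x\|^2+u^2),\qquad\ell_2=\ell .$$
Here $Q_{uu}=M$ and $Q_u=F$, and
$$M(0)=1+\beta^2v^\top\mathsf H(\ell)v,\qquad F'(0)=1+\beta^2v^\top\mathsf G(\ell)v .$$
Both $\mathsf H$ and the symmetric part of $\mathsf G$ are curvature rules on the terminal nodes, so neither is $\kappa$-safe. For (a), choose $\ell$ and $v$ with $v^\top\mathsf H(\ell)v<0$ and take $\beta$ large.

For (b), arrange $F'(0)<0$ in the same way. Subtracting $\mathsf D(\ell)^\top x$ from $\ell$ leaves $\mathsf G(\ell)$ unchanged and makes $F(0)=0$. Then $uF(u)<0$ for small $u\ne0$, which gives $|u^+|>|u|$.

Since $\mathsf D$ is exact on affine functions and $[\ell]\le\kappa$, the difference $F-J'$ is bounded. Strong convexity of $J$ gives $F(u)\to\pm\infty$ as $u\to\pm\infty$. Thus $F$ has another zero on each side of the origin.

For a symmetric rule, $\mathsf G(\ell(-\cdot))=\mathsf G(\ell)$. We may then replace $\ell$ by its even part, for which $\mathsf D(\ell)=0$. The functions $J$ and $\bar J$ become even and strictly convex, which proves the last claim. ∎

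**Theorem 3 (Convergence with enough points).** *For all $n$, $s$, and $\kappa>1$, there are positive rules of degree five in dimensions $m\in\{n,n+s\}$, with at most $\big(C(2+\log\kappa)\sqrt{m\kappa}\big)^m$ points, such that the following holds. For every horizon, all covariances $\Sigma_k=\sigma_k^2I\succ0$, and every $\kappa$-convex problem:*

1. *all $Q_{uu}$ are positive definite at every feasible nominal trajectory;*
2. *SPDP has exactly one fixed point;*
3. *SPDP converges to it locally, with asymptotic contraction factor at most $1/2$.*

*Proof.* Use the rules of Lemma 5. Apply (11) to $\sigma_k^{-2}\ell_k(z_k+\sigma_k\cdot)\in\mathcal F_\kappa$ and sum over $k$ with the Cauchy–Schwarz inequality. With $\bar M=\nabla^2\bar J(u)\succeq I$, this gives
$$\|\bar M^{-1/2}(S-\bar M)\bar M^{-1/2}\|\le\tfrac15\qquad\text{for }S\in\{M(u),F'(u)\}.$$
Hence $M(u)\succeq\frac45I$, which proves the first claim. Also $a^\top F'(u)a\ge\frac45\|a\|^2$ for all $a$, so $F$ is strongly monotone and has exactly one zero. At that zero, the Jacobian of the smooth map (2) is $M^{-1}(M-F')$. In the norm defined by $\bar M$, its operator norm is at most $(2/5)/(4/5)=1/2$. ∎

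**Remark 1.** For scalar controls, Theorems 1–3 show that the least bound on the number of sigma points per time step that permits the guarantees of Theorem 3 lies between
$$(n\kappa)^{(\rho^2/2-o(1))n}\quad\text{and}\quad(n\kappa)^{(1/2+o(1))n}.$$
It is $n^{\Theta(n)}$ for every fixed $\kappa>1$. It is $(n\kappa)^{(1/2+o(1))n}$ whenever $\kappa\to\infty$ with $n$, however slowly.

**Remark 2.** A quadratic terminal cost does not remove the obstruction. Suppose that $T=3$ and the rule at $k=2$ has fewer than $N(n+s,\kappa)$ points. Choose $\ell_2\in\mathcal F_\kappa$ and $v=(v_x,v_u)$ with $v^\top\mathsf H(\ell_2)v<0$. Take $x_1=0$, $f_1=x+\beta v_xe_1^\top u$, and $f_2=0$, and let $\ell_1$ and $\ell_3$ be half the squared norm. For $a=(e_1/\beta,v_u)$, we get $a^\top M(0)a=\beta^{-2}+v^\top\mathsf H(\ell_2)v$, which is negative for large $\beta$.

## V. Examples

### A. Fifth- and seventh-order rules

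The nodes of the fully symmetric rules [17] used in [1] have at most $c$ nonzero coordinates, with $c=2$ for degree five and $c=3$ for degree seven. For diagonal $\Lambda_T$, every chord has at most $2c$ nonzero coordinates. When $n>2c$, Lemma 2 applies with
$$v=(1,\dots,1)^\top/\sqrt n,\qquad Y=X,\qquad p=0,\qquad\theta=\sqrt{2c/n}.$$
The conclusions of Theorem 2 therefore hold as soon as $\rho^2>2c/n$.

For $n=12$, the state dimension of the quadcopter in [1], this condition reads $\kappa>2+\sqrt3$ for degree five and $\kappa>3+2\sqrt2$ for degree seven. For large $n$, both rules fail at $\kappa=1+O(n^{-1/2})$. These statements concern the costs constructed above, which differ from the quadratic costs tested in [1].

### B. Gauss–Hermite rules

A product rule with $P$ points per axis has $P^n$ nodes. By Theorems 1 and 2, it can avoid failure only if $P\ge(n\kappa)^{\rho^2/2-o(1)}$. For each fixed $\kappa>1$ and each fixed $P\ge3$, including the choice $P=3$ in [1], failure thus occurs in all sufficiently large dimensions and for every covariance.

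## VI. Conclusion and Discussion

We have shown that a fixed linear Hessian formula that is exact on quadratics needs $(m\kappa)^{(\rho^2/2+o(1))m}$ nodes to preserve convexity at condition number $\kappa$, and that this many suffice. Consequently, even for affine dynamics and well-conditioned convex costs, the guarantees of FHDP do not extend to fixed sigma-point rules of polynomial or singly exponential size.

The lower bound is a worst-case statement in which the cost is chosen after the rule and the covariance. For one given smooth cost, the estimates (1) approach the true derivatives as the covariance is scaled to zero. Our results therefore do not exclude guarantees for methods that shrink the covariance adaptively or redraw their points at random.

One gap remains. For fixed $\kappa$, our rule with exponent $\rho^2/2$ is a general linear formula and need not have the form (1). For rules of that form, we have shown only that the best exponent lies in $[\rho^2/2,1/2]$.

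## References

[1] S. S. Hassan and S. Särkkä, "Fourier–Hermite dynamic programming for optimal control," arXiv:2202.13453, 2022.

[2] D. H. Jacobson and D. Q. Mayne, *Differential Dynamic Programming*. Elsevier, 1970.

[3] Z. Manchester and S. Kuindersma, "Derivative-free trajectory optimization with unscented dynamic programming," in *Proc. IEEE Conf. Decision and Control*, 2016.

[4] A. Hinrichs and E. Novak, "Cubature formulas for symmetric measures in higher dimensions with few points," *Math. Comp.*, vol. 76, 2007.

[5] A. Hinrichs, E. Novak, and H. Woźniakowski, "The curse of dimensionality for the class of monotone functions and for the class of convex functions," *J. Approx. Theory*, vol. 163, 2011.

[6] N. E. Aguilera and P. Morin, "Approximating optimization problems over convex functions," *Numer. Math.*, vol. 111, 2008.

[7] S. Moriguchi and K. Murota, "Note on discrete Hessian matrix and convex extensibility," Univ. of Tokyo, Tech. Rep. METR 2011-27, 2011.

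[8] T. S. Motzkin and W. Wasow, "On the approximation of linear elliptic differential equations by difference equations with positive coefficients," *J. Math. and Phys.*, vol. 31, 1953.

[9] M. Kocan, "Approximation of viscosity solutions of elliptic partial differential equations on minimal grids," *Numer. Math.*, vol. 72, 1995.

[10] J. C. Wells, "Differentiable functions on Banach spaces with Lipschitz derivatives," *J. Differential Geom.*, vol. 8, 1973.

[11] D. Azagra, E. Le Gruyer, and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces," arXiv:1706.02235, 2017.

[12] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

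[14] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[15] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

[16] C. Bayer and J. Teichmann, "The proof of Tchakaloff's theorem," *Proc. Amer. Math. Soc.*, vol. 134, 2006.

[17] J. McNamee and F. Stenger, "Construction of fully symmetric numerical integration formulas," *Numer. Math.*, vol. 10, 1967.
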